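# Learning Arithmetic Circuits Yields Near-Maximum Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Volkovich showed that an exact learner for a class of arithmetic circuits yields an explicit $n$-variate multilinear polynomial that is hard for the class. If circuits of size $s$ are learned in time $s^\ell$, the resulting bound is $2^{\Theta(n/\ell)}$. For general circuits in characteristic zero, we replace this exponent by the optimal one. We assume that the learner is *algebraic*: the numbers it computes are rational functions of the target's coefficients, of polynomial degree and bit length. We show that such a learner, whatever its polynomial running time, yields:

1. An explicit multilinear polynomial with $0/1$ coefficients that requires circuits with $2^{n/2}/\mathrm{poly}(n)$ gates and formulas with $2^n/\mathrm{poly}(n)$ wires. Both bounds are optimal up to the $\mathrm{poly}(n)$ factor.
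2. Hitting sets of polynomial size, rather than quasi-polynomial size.
3. Explicit matrices that are rigid in Valiant's sense, and explicit tensors of order three whose rank is within a constant factor of the maximum.

The main tool is an analog of the Goldreich–Goldwasser–Micali construction for low-degree polynomials.

## 1 Introduction

An algorithm that learns a circuit class can be turned against that class to produce a hard polynomial. This paper asks how hard that polynomial can be made. Diagonalization gives bounds that deteriorate as the learner gets slower. We show that for general circuits and algebraic learners this loss can be avoided.

### 1.1 Arithmetic Circuits

A circuit over a field $\mathbb F$ starts from variables and constants and applies sum and product gates of arbitrary fan-in. In a *formula*, the underlying graph is a tree. We count both gates and wires. The number of gates is the size measure of [Vol15]. We also write $L(f)$ for the least number of nodes in a fan-in-two circuit over $\mathbb Q$ that computes $f$.

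### 1.2 Exact Learning

An exact learner has two kinds of access to an unknown polynomial $f$. A *membership query* returns the value of $f$ at a chosen point. An *equivalence query* submits a hypothesis $h$ and, unless $h$ is correct, returns a point where $h$ and $f$ differ. The learner must finish with a correct hypothesis, which need not be a circuit. Our learners are deterministic.

Over an infinite field, a running time that depends only on the number of gates has to count field operations. Some control on the numbers is then needed, since repeated squaring produces huge coefficients that make a polynomial hard unconditionally [Str74]. We use a control in the spirit of Koiran's weak model [Koi97]. A learner is *algebraic* if each number it computes is a rational function of the coefficients of $f$, with polynomial degree and with integer coefficients of polynomial length (Definition 2.1). It may branch on any polynomial-time predicate. For example, solving linear systems in the values of $f$ at small integer points, as in [BBB+00], respects this condition by Cramer's rule.

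The running times of our own constructions count bit operations.

### 1.3 Hitting Sets and Annihilators

A *hitting set* for a class of polynomials contains a non-root of every nonzero member of the class. An *annihilator* of a polynomial map $G$ is a nonzero polynomial $E$ with $E\circ G\equiv0$. Every non-root of $E$ lies outside the Zariski closure of the image of $G$.

### 1.4 Circuit Lower Bounds

An $n$-variate multilinear polynomial is *explicit* if its coefficients can be computed in time $2^{O(n)}$. The main theorem of [Vol15] derives an explicit lower bound of $2^{\Omega(n)}$ from exact learnability. For a learner with running time $s^\ell$, its proof gives $2^{n/4\ell}$. That method cannot pass $2^{n/\ell}$, because at this size the learner can afford to read the whole polynomial.

The hardest polynomials need much more. Every multilinear polynomial has a formula with $O(2^n)$ wires. If its coefficients are $0$ or $1$, it also has a circuit with $O(2^{n/2})$ gates: compute all monomials in each half of the variables, multiply each left monomial by a sum of right monomials, and add the results. Our lower bounds match both of these upper bounds up to polynomial factors.

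### 1.5 Matrix Rigidity

A matrix is *$(\rho,\sigma)$-rigid* if changing at most $\sigma$ entries in each row cannot bring its rank down to $\rho$. Valiant [Val77] asked for explicit $m\times m$ matrices that are $(\Omega(m),m^{\Omega(1)})$-rigid.

### 1.6 Our Results

All four theorems assume that **general circuits over $\mathbb Q$ have an algebraic learner**. The constants in them depend on this learner. The first theorem is our main result.

**Theorem 1.** *There are a constant $c$ and explicit multilinear polynomials $P_n(x_1,\dots,x_n)$ with $0/1$ coefficients such that, for all large $n$ and over every field of characteristic zero:*

1. *Every circuit for $P_n$ has at least $2^{n/2}/n^c$ gates.*
2. *Every circuit of depth $\Delta$ for $P_n$ has at least $2^n/(n\Delta)^c$ wires.*
3. *Every formula for $P_n$ has at least $2^n/n^c$ wires.*

The running time of the learner now affects only the polynomial factor and the construction time. The hypothesis is narrower than that of [Vol15], which covers every class, every field and every deterministic learner. We claim no improvement for learners of restricted classes, for finite fields, or for learners that are not algebraic.

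Theorem 1 follows from a general statement about polynomial maps. The *size* and *formal degree* of a map refer to a constant-free circuit that computes it (Definition 2.3).

**Theorem 2.** *There are a constant $K$ and a deterministic polynomial-time algorithm with the following behavior. Its input is a list of maps $G_i:\mathbb Q^{r_i}\to\mathbb Q^N$ of total size $S$, where $G_i$ has formal degree at most $\delta_i$, $\delta_i\ge2$, and $N\ge\delta_i^Kr_i$. Its output is a point of $\{0,\dots,S^{O(1)}\}^N$ that lies outside the Zariski closure of the image of every $G_i$, over every field of characteristic zero.*

Along the way we obtain polynomial bounds in place of the quasi-polynomial bounds in Theorems 2 and 3 of [Vol15].

**Theorem 3.** *A hitting set for the $s$-variate polynomials $f$ with $\deg f\le s$ and $L(f)\le s$ can be computed in time $\mathrm{poly}(s)$. If the learner's hypotheses are circuits of polynomial size and degree, then its equivalence queries can be eliminated with polynomial overhead.*

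Theorem 4 of [Vol15] obtains rigid matrices from a learner for a special class, provided that it makes fewer queries than the matrix has entries. With our hypothesis, any polynomial number of queries suffices.

**Theorem 4.** *There is a constant $\eta>0$ such that, for all large $m$, one can compute in time $\mathrm{poly}(m)$ an $(\eta m,\eta\sqrt m)$-rigid $m\times m$ matrix and an $m\times m\times m$ tensor of border rank greater than $\eta m^2$. Their entries are integers of $O(\log m)$ bits, and the bounds hold over every field of characteristic zero.*

### 1.7 Techniques

#### 1.7.1 From Exact Learning to Annihilators

We never run the learner on $P_n$. Let $G$ be a map of degree $\delta$ with many more outputs than inputs. By iterating $G$, we build a family of $k$-variate polynomials that have $D^k$ coefficients but circuits of size $D^3$. For a large constant $k$, the learner recovers such a polynomial from fewer than $D^k$ values. Its computation therefore gives an equation satisfied by the family. A hybrid argument turns this equation into an annihilator of $G$.

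This outline follows Goldreich, Goldwasser and Micali [GGM86]. The difficulty is that a polynomial can be queried anywhere. Suppose that $V(x)$ is a vector of generic univariate polynomials of degree less than $m$. The values of $G(V(x))$ at $m$ points are outputs of $G$ on independent inputs. However, $G(V(x))$ has degree about $\delta m$, and the hybrid argument says nothing about its other values.

We cover the excess with further, shorter terms, using sums
$$\sum_j Z_j(x)\,G(V_j(x)).$$
The $j$-th term is responsible for one interval of points, and $Z_j$ vanishes on the earlier intervals. Each interval takes about a $1/\delta$ fraction of the points that remain. In this way the sum has exactly as many coefficients as there are controlled points. Its values form a triangular system, which is what the hybrid argument needs. This construction is the main new ingredient.

#### 1.7.2 From Annihilators to Lower Bounds

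We choose $G$ so that its image contains all polynomials of slightly less than maximum complexity. It remains to find a non-root of the annihilator. For this we use the learner a second time. We run the adversary of [Vol15] on a constant number of variables, using lattice reduction to keep the numbers short. A theorem of Guo, Kumar, Saptharishi and Solomon [GKSS22] converts the resulting polynomial into a hitting set of polynomial size.

### 1.8 Related Work

Fortnow and Klivans [FK09] first derived circuit lower bounds from learning algorithms. The diagonalization in [Vol15] combines that of Klivans, Kothari and Oliveira [KKO13] with ideas going back to Heintz and Schnorr [HS80]. Randomized learners are treated in [Vol14, OS17], and [GNO26] is a recent survey. To our knowledge, no earlier result obtains an explicit lower bound with the optimal exponent from a learner of arbitrary polynomial running time.

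Razborov and Rudich [RR97] used the construction of [GGM86] to show that natural proofs break pseudorandom generators. The lack of an algebraic counterpart is discussed in [AD08, FSV18, GKSS17]. Jeřábek [Jer04] and Korten [Kor21] used the same construction to reduce range avoidance to finding hard truth tables. Korten's algorithm needs an NP oracle, whereas Theorem 2 needs none.

Proving lower bounds by avoiding the image of a universal map is a classical approach [Str74, Sch78, Raz10], and the maps in Section 5 are variants of standard ones. Kumar and Volk [KV21] found annihilators of polynomial degree for non-rigid matrices and small linear circuits, and related their complexity to explicit constructions.

Near-maximum Boolean lower bounds are known for classes above deterministic exponential time [Li24, RW26]. Chukhin et al. [CGGM26] show that if identity testing over $\mathbb Z$ is in NP, then either $\mathsf{VP}_{\mathbb Z}\ne\mathsf{VNP}_{\mathbb Z}$ or constant-degree polynomials of maximum complexity can be constructed nondeterministically. The recent preprint [Gen26] reports unconditional superpolynomial lower bounds for general arithmetic circuits. We do not use it, and we know of no unconditional explicit bound of $2^{\Omega(n)}$.

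### 1.9 Organization

Section 2 defines the model and states the results we quote. Section 3 proves Theorem 3. Section 4 contains the main construction and proves Theorem 2. Sections 5 and 6 deduce Theorems 1 and 4. Section 7 lists open questions.

## 2 Preliminaries

Write $\langle m\rangle=\{0,\dots,m-1\}$. The *norm* $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients. Logarithms are to base two.

### 2.1 Algebraic Learners

An *algebraic program* is a deterministic Turing machine with additional registers that hold rational numbers. In one step it can do one of the following:

- make an ordinary move;
- load $0$ or $1$ into a register;
- apply $+,-,\times$ or $\div$ to two registers;
- branch on one of a fixed set of polynomial-time predicates of the registers, such as equality or order.

A learner is an algebraic program that can also ask queries. Query points and answers pass through the registers. A hypothesis is an algebraic program without queries, which may use the current register contents as constants. The learner receives $n$ and $s$. An $n$-variate target $f$ is *admissible* if $n$, $\deg f$ and $L(f)$ are all at most $s$.

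Consider an initial part of a run on an admissible target, in which every counterexample lies in $\{0,\dots,s\}^n$. It may be followed by an evaluation of the current hypothesis at a point of $\{0,\dots,s\}^n$. The *trace* of this computation is its list of arithmetic operations and membership queries. Branchings are omitted, and the counterexamples and the evaluation point are treated as constants.

Let $f_{\bar c}$ be the $n$-variate polynomial of degree at most $s$ with coefficient vector $\bar c$. We can execute a trace at any $\bar c$, answering its queries according to $f_{\bar c}$. When $\bar c$ is a vector of indeterminates, no division by zero occurs, because none occurs at the target.

**Definition 2.1 (Algebraic Learner).** *A learner is* algebraic *if there is an integer $\ell\ge1$ such that:*

- **(A1)** *On an admissible target it outputs a correct hypothesis within $s^\ell$ steps. Each of its hypotheses can be evaluated in $s^\ell$ steps.*
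- **(A2)** *When a trace is executed at indeterminates $\bar c$, every value has the form $p/q$, where $p,q\in\mathbb Z[\bar c]$ are coprime and have degree at most $s^\ell$ and norm at most $2^{s^\ell}$.*

From now on we fix such a learner $\mathcal A$ and put
$$k=3\ell+1,\qquad K=k+1.$$
Implied constants may depend on $\mathcal A$.

**Observation 2.2.** *Execute a trace at a rational vector $\bar c_0$. Until a division by zero occurs, every value $p/q$ in (A2) satisfies $q(\bar c_0)\ne0$, and the number computed is $p(\bar c_0)/q(\bar c_0)$.*

*Proof.* By induction on the trace, the value can be written as a fraction whose denominator is nonzero at $\bar c_0$ and which evaluates to the number computed. The reduced denominator divides this denominator. □

### 2.2 Maps and Tests

**Definition 2.3 (Map).** *A* map *is a tuple of integer polynomials given by a fan-in-two circuit with gates $+,-,\times$, whose inputs are variables or the constants $0,1$. Its* size *is the number of nodes plus the number of outputs. Inputs have* formal degree *one. A product gate adds the formal degrees of its children, and the other gates take their maximum. A* $B$-map *has size at most $B$ and formal degree at most $B$ at every node.*

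By induction, if the $i$-th node has formal degree $e$, then its norm is at most $2^{ie}$. Hence the coordinates of a $B$-map have norm at most $2^{B^2}$, and the map can be evaluated at integer points in polynomial time. Multiplication by a $b$-bit integer takes $O(b)$ additions and subtractions. Thus integer linear combinations do not increase the formal degree.

**Definition 2.4 (Test).** *A* $B$-test *is an integer polynomial $E$ in at most $B$ variables with $L(E)\le B$, $\deg E\le B$ and $\|E\|\le2^B$. It comes with a procedure that decides whether $E$ vanishes at a given integer point, in time polynomial in $B$ and the length of the point.*

An algorithm that works with a test has only the procedure, and need not know a circuit. The composition of a $B$-test with a $B$-map is a $\mathrm{poly}(B)$-test. So is a product of at most $B$ many $B$-tests. We will nest these operations only a constant number of times.

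### 2.3 Tables

For $\bar e\in\mathbb N^k$, let $X_{\bar e}=\langle2^{e_1}\rangle\times\dots\times\langle2^{e_k}\rangle$. A polynomial in $x_1,\dots,x_k$ *fits* $\bar e$ if its degree in each $x_j$ is less than $2^{e_j}$. Its *table* is its list of values on $X_{\bar e}$.

**Fact 2.5.** *Let $Y$ be an integer translate of $X_{\bar e}$. Evaluation on $Y$ is a linear bijection from the polynomials that fit $\bar e$ onto $\mathbb Q^Y$. The value of such a polynomial at an integer point $\bar a$ is an integer linear combination of its values on $Y$. If $Y$ and $\bar a$ lie in $\langle D\rangle^k$, the coefficients have $\mathrm{poly}(D)$ bits.*

This is Lagrange interpolation. For consecutive integer nodes, its coefficients are signed products of binomial coefficients.

### 2.4 Quoted Results

**Lemma 2.6 ([Kal88, Str73]).** *Let $p,q$ be coprime $m$-variate polynomials over $\mathbb Q$ of degree at most $d$. If $p/q$ is computed by $T$ arithmetic operations, with divisions allowed, then $L(p)$ and $L(q)$ are at most $\mathrm{poly}(m,d,T)$.*

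**Lemma 2.7 ([GKSS22]).** *Let $k$ and $\varepsilon>0$ be constants. Suppose that for all large $d$ one can compute, in time $\mathrm{poly}(d)$, the coefficients of a $k$-variate polynomial $f$ over $\mathbb Q$ of degree $d$ with $L(f)\ge d^\varepsilon$. Then one can compute, in time $\mathrm{poly}(s)$, a hitting set for the $s$-variate polynomials $g$ over $\mathbb Q$ with $\deg g\le s$ and $L(g)\le s$.*

**Lemma 2.8 ([KB79, LLL82]).** *Given a $T\times M$ integer matrix with $T<M$ and entries of absolute value at most $H$, where $H\ge1$, one can find in polynomial time a nonzero integer kernel vector whose entries have absolute value at most $2^{M/4}(\sqrt M H)^{T/(M-T)}$.*

Indeed, a basis of the kernel lattice can be computed in polynomial time. The lattice has rank $\rho\ge M-T$ and determinant at most $(\sqrt MH)^T$. The first vector of a reduced basis has length at most $2^{(\rho-1)/4}\det^{1/\rho}$.

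## 3 From Learning to Hitting Sets

Here we prove Theorem 3 and derive the identity tests used later. Algorithm 1 adapts the adversary of [Vol15].

> **Algorithm 1: A hard polynomial in $k$ variables**
>
> **Input:** $s$. Put $T=s^\ell$ and $M=\binom{s+k}{k}$.
>
> 1. Set $f\leftarrow0$ and $\mathcal Q\leftarrow\emptyset$. Run $\mathcal A$ with parameters $k,s$. Treat its final output as one more equivalence query.
> 2. On a membership query $\bar a$, add $\bar a$ to $\mathcal Q$ and answer $f(\bar a)$.
> 3. On an equivalence query $h$:
>    - Use Lemma 2.8 to find a nonzero integer polynomial $g$ of degree at most $s$ that vanishes on $\mathcal Q$.
>    - Find $\bar a\in\{0,\dots,s\}^k$ with $g(\bar a)\ne0$.
>    - If $h(\bar a)=f(\bar a)$, set $f\leftarrow f+g$.
>    - Add $\bar a$ to $\mathcal Q$ and answer $\bar a$.
> 4. Stop early if $\mathcal A$ or a hypothesis exceeds $T$ steps, divides by zero, or obtains a number whose reduced numerator or denominator exceeds $2^{T(M+1)}$ in absolute value.
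> 5. Output $f$.

**Lemma 3.1.** *For large $s$, Algorithm 1 runs in time $\mathrm{poly}(s)$ and outputs a polynomial $f$ of degree at most $s$ with $L(f)>s$.*

*Proof.* Whenever $g$ is computed, we have $|\mathcal Q|\le T$. After clearing denominators, each point of $\mathcal Q$ imposes a linear equation on the $M$ coefficients of $g$, with integer entries of absolute value at most $2^{ksT(M+1)}$. Since $k\ge2\ell+2$, we have $M=\Omega(s^{2\ell+2})$. By Lemma 2.8, the coefficients of $g$ have absolute value at most
$$2^{M/4+O(s^{2\ell+1})}\le2^{M/2}.$$
There are at most $T+1$ updates, so the coefficients of $f$ never exceed $2^M$ in absolute value. All numbers therefore have polynomial length, and the running time follows.

Each update preserves the values of $f$ on $\mathcal Q$. Hence every answer given is correct for the final $f$, and every counterexample is a true counterexample for it.

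Suppose that $L(f)\le s$. Then the simulation is a legal run on an admissible target. By (A2) and Observation 2.2, every numerator and denominator is at most $2^T\cdot2^{MT}$ in absolute value. Together with (A1), this shows that the algorithm does not stop early. So $\mathcal A$ outputs a hypothesis equal to $f$. But Step 3 produces a counterexample to that hypothesis, which is a contradiction. □

*Proof of Theorem 3.* Run Algorithm 1 with $s=d-1$ and add $x_1^d$ to its output. The result has degree $d$ and complexity at least $d-O(\log d)$, so Lemma 2.7 gives the hitting sets.

For the second claim, answer an equivalence query $h$ by comparing $h$ with $f$ on a hitting set for $h-f$, as in [Vol15]. This needs only membership queries. □

Since tests have bounded norm, a single point can replace the hitting set.

**Lemma 3.2.** *In time $\mathrm{poly}(B)$ one can compute $\bar\xi_B\in\mathbb Z^B$ such that no nonzero $B$-test vanishes at $\bar\xi_B$. (A test in fewer variables reads a prefix of $\bar\xi_B$.)*

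*Proof.* Take the hitting set of Theorem 3 with $s=3B$, and multiply its points by a common denominator. Scaling the variables of a $B$-test leaves its complexity at most $3B$. We therefore get integer points $\bar h_0,\dots,\bar h_m$ that hit every nonzero $B$-test.

Let $\gamma(\tau)$ be the curve of degree at most $m$ with $\gamma(j)=\bar h_j$ for all $j$. It takes integer values at integers, and $m!\,\gamma$ has integer coefficients. Let $C$ be the maximum of $m!$ and the norms of the coordinates of $m!\,\gamma$. Then $C$ has $\mathrm{poly}(B)$ bits.

For a nonzero $B$-test $E$, the polynomial $(m!)^BE(\gamma(\tau))$ is nonzero, has integer coefficients, and has norm at most $(2C)^B$. A nonzero integer root of it divides its lowest nonzero coefficient. So we can take $\bar\xi_B=\gamma((2C)^B+1)$. □

**Corollary 3.3.** *Given a $B$-test, one can decide in time $\mathrm{poly}(B)$ whether it is identically zero. If it is not, one can find a non-root with entries in $\{0,\dots,B\}$.*

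*Proof.* For the first claim, run the procedure of the test at $\bar\xi_B$. For the second, fix the variables one at a time. Since the degree is at most $B$, one of the values $0,\dots,B$ keeps the polynomial nonzero. Every restriction considered is a $\mathrm{poly}(B)$-test, so the first claim lets us find such a value. □

## 4 From Learning to Annihilators

This section proves Theorem 2. We first obtain annihilators for families of very easy polynomials. We then show how to pass from an arbitrary map to such a family and back.

### 4.1 Families of Easy Polynomials

Let $D=2^t$ be large, and write $\bar t=(t,\dots,t)$. Thus $X_{\bar t}=\langle D\rangle^k$.

**Lemma 4.1.** *Let $\Psi$ be a $B$-map with $D^k$ outputs. Suppose that for every integer vector $\bar u$, the vector $\Psi(\bar u)$ is the table of a polynomial $f$ that fits $\bar t$ and has $L(f)\le D^3-2$. Then one can compute, in time $\mathrm{poly}(B)$, a $\mathrm{poly}(B)$-test that is an annihilator of $\Psi$.*

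*Proof.* We use $\mathcal A$ with parameters $n=k$ and $s=D^3$. The coefficient vector $\bar c$ then has $\mathrm{poly}(D)$ entries. Put $\kappa=((D-1)!)^k$. Let $\Lambda$ be the linear map that sends the table of a polynomial $f$ fitting $\bar t$ to the coefficient vector of $\kappa f$. Its matrix has integer entries of $\mathrm{poly}(D)$ bits.

*The test of a trace.* Consider any trace that ends by evaluating a hypothesis at a point $\bar a\in X_{\bar t}$. Execute it at indeterminates. Let $p/q$ be its final value, and let $p_1,\dots,p_m$ be the numerators of the values by which it divides. Define
$$E(\bar c)=\bigl(p(\bar c)-q(\bar c)f_{\bar c}(\bar a)\bigr)\prod_{i=1}^m p_i(\bar c).\tag{1}$$
The trace has $\mathrm{poly}(D)$ steps, and each query can be answered with $\mathrm{poly}(D)$ operations on $\bar c$. By (A2) and Lemma 2.6, the quantities $L(E)$, $\deg E$ and $\log\|E\|$ are at most $\mathrm{poly}(D)$.

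By Observation 2.2, $E(\bar c_0)\ne0$ exactly when the trace runs at $\bar c_0$ without dividing by zero and returns a number other than $f_{\bar c_0}(\bar a)$. By (A2), this can be checked in polynomial time. So $E$ is a $\mathrm{poly}(D)$-test.

It follows that $E\circ\Lambda\circ\Psi$ is a $B'$-test, for a bound $B'=\mathrm{poly}(B)$ that **does not depend on the trace**.

*Choosing the run.* Let $\bar\xi=\bar\xi_{B'}$ and $\bar c^*=\Lambda(\Psi(\bar\xi))$. The target $f^*=f_{\bar c^*}$ is admissible. Run $\mathcal A$ on it. Compare each hypothesis with $f^*$ on all of $X_{\bar t}$, and return a point of disagreement if there is one. Stop at the first hypothesis $h$ that agrees with $f^*$ on $X_{\bar t}$. By (A1) there is such a hypothesis, and by (A2) the simulation takes time $\mathrm{poly}(B)$.

For $\bar a\in X_{\bar t}$, let $E_{\bar a}$ be the test (1) for this run followed by the evaluation of $h$ at $\bar a$. Since $h(\bar a)=f^*(\bar a)$, we have $E_{\bar a}(\bar c^*)=0$. Lemma 3.2 now gives
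$$E_{\bar a}\circ\Lambda\circ\Psi\equiv0\qquad\text{for every }\bar a\in X_{\bar t}.$$

*One of the tests is nonzero.* Let $\bar y=(y_{\bar a})$ be a table of indeterminates, and execute these traces at $\Lambda(\bar y)$. No division by zero occurs, since $\bar c^*$ lies in the image of $\Lambda$. Every value computed lies in the subfield $\mathbb K\subseteq\mathbb Q(\bar y)$ generated by the answers to the membership queries. These answers are the same for all $\bar a$, and there are at most $D^{3\ell}$ of them.

The polynomials $q$ and $p_i$ in (1) are nonzero at $\bar c^*$. So if $E_{\bar a}\circ\Lambda\equiv0$, then the final value of the trace is $\kappa y_{\bar a}$, and hence $y_{\bar a}\in\mathbb K$. This cannot hold for all $\bar a$, because $\mathbb K$ has transcendence degree at most $D^{3\ell}<D^k$.

Use Corollary 3.3 to find $\bar a$ with $E_{\bar a}\circ\Lambda\not\equiv0$, and output this test. □

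### 4.2 A Hybrid Argument

**Definition 4.2 (Chain).** *Let $G:\mathbb Q^r\to\mathbb Q^N$ be a map. A* $G$-step *is either an invertible linear map with an integer matrix, or a* triangular *map*
$$(v_1,\dots,v_m,w)\mapsto(y_1,\dots,y_m,w),\qquad y_a=c_aG(v_a)+\varphi_a(v_1,\dots,v_{a-1}).$$
*Here $v_a\in\mathbb Q^r$, each $c_a$ is a nonzero integer, and each $\varphi_a$ is a map.*

*A* $G$-chain *is a composition $\Phi=\Phi_h\circ\dots\circ\Phi_1$ of $G$-steps. It has* cost *$B$ if $h\le B$, every $|c_a|\le2^B$, and $G$, all the $\varphi_a$, and all the compositions $\Phi_h\circ\dots\circ\Phi_i$ are given as $B$-maps.*

**Lemma 4.3.** *Given a $G$-chain $\Phi$ of cost $B$ and a $B$-test $A$ that is an annihilator of $\Phi$, one can compute in time $\mathrm{poly}(B)$ a $\mathrm{poly}(B)$-test that is an annihilator of $G$.*

*Proof.* Every polynomial below is the composition of $A$ with a $\mathrm{poly}(B)$-map, so Corollary 3.3 applies to it.

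Put $A_i=A\circ\Phi_h\circ\dots\circ\Phi_{i+1}$. Then $A_h=A\not\equiv0$ and $A_0\equiv0$. Find $i$ with $A_i\not\equiv0$ and $A_i\circ\Phi_i\equiv0$. The step $\Phi_i$ is not surjective, so it is triangular.

For $0\le a\le m$, define
$$H_a=A_i(y_1,\dots,y_a,z_{a+1},\dots,z_m,w).$$
Here $y_1,\dots,y_a$ are the polynomials of Definition 4.2, and the $z_j$ are blocks of $N$ new variables. We have $H_0\not\equiv0$ and $H_m\equiv0$. Find $a$ with $H_{a-1}\not\equiv0$ and $H_a\equiv0$.

In $H_{a-1}$, substitute $z_a=c_az+\varphi_a(v_1,\dots,v_{a-1})$, and call the result $E'$. This change of variables is invertible over $\mathbb Q$, so $E'\not\equiv0$. The polynomial $E'$ does not involve $v_a$, and substituting $z=G(v_a)$ turns it into $H_a\equiv0$.

Find a non-root of $E'$, and fix all variables other than $z$ accordingly. The remaining polynomial $E(z)$ is nonzero and satisfies $E\circ G\equiv0$. □

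### 4.3 From a Map to a Family of Easy Polynomials

We start with the intervals described in Section 1.7.1.

**Lemma 4.4.** *Let $\delta\ge2$ and $i\ge0$ be integers. The set $\langle2^i\rangle$ has a partition into intervals such that:*

1. *Each length is a power of two, and each length occurs at most $\delta$ times.*
2. *An interval with first point $o$ and length $m$ satisfies $o+\delta(m-1)\le2^i-1$.*

*In particular, if $i>0$, then every length is less than $2^i$.*

*Proof.* Work from left to right. At the first uncovered point $o$, take the largest power of two $m$ that satisfies the second property. The choice $m=1$ is always available, and the interval stays inside $\langle2^i\rangle$.

If the length $m$ is chosen at $o$, then
$$\delta(m-1)\le2^i-1-o<\delta(2m-1).$$
This confines $o$ to $\delta m$ consecutive integers. Intervals of length $m$ start at least $m$ apart, so there are at most $\delta$ of them. □

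The next lemma is our main construction. It does not use the learner.

**Lemma 4.5.** *Let $D=2^t$ be large. Let $G:\mathbb Q^r\to\mathbb Q^N$ have size at most $D$ and formal degree at most $\delta$, where $\delta\ge2$ and*
$$N\ge(\delta(t+1))^k\,r.\tag{2}$$
*In time $\mathrm{poly}(D)$ one can construct a $G$-chain $\Phi$ of cost $\mathrm{poly}(D)$ and a set of $D^k$ of its outputs with the following property. For every input, these outputs form the table of a polynomial $f$ that fits $\bar t$ and has $L(f)\le D^3-2$.*

*Proof.* A *level* is a vector $\bar\imath\in\{0,\dots,t\}^k$. Order the levels lexicographically. For each level, partition $X_{\bar\imath}$ into *boxes* by applying Lemma 4.4 in every coordinate. Each box has the form $Y=\bar o+X_{\bar e}$. We call $\bar o$ its *corner* and $\bar e$ its *shape*. By Lemma 4.4,
$$o_j+\delta(2^{e_j}-1)\le2^{i_j}-1\qquad(j=1,\dots,k).\tag{3}$$
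A level has at most $\delta^k$ boxes of any one shape. If $\bar\imath\ne\bar0$, then the shape of each of its boxes is an earlier level. Define
$$Z_Y(\bar x)=\prod_{j=1}^k\ \prod_{b=0}^{o_j-1}(x_j-b).$$

*The polynomials.* Let $\bar u\in\mathbb Q^N$. For each level $\bar\imath$ we define a vector $U_{\bar\imath}$ of $N$ polynomials that fit $\bar\imath$. Start with the constants $U_{\bar0}=\bar u$.

Let $\bar\imath\ne\bar0$. For each box $Y$ of this level, of shape $\bar e$, let $V_Y$ consist of the first $r$ coordinates of $U_{\bar e}$ that have not yet been used. Mark these coordinates as used. Put
$$U_{\bar\imath}(\bar x)=\sum_Y Z_Y(\bar x)\,G(V_Y(\bar x)).\tag{4}$$
There are $(t+1)^k$ levels, and each uses at most $\delta^kr$ coordinates of $U_{\bar e}$. By (2), the supply never runs out. By (3), every term of (4) fits $\bar\imath$. Let $f$ be the first coordinate of $U_{\bar t}$.

*The circuit for $f$.* Each level has at most $(\delta(t+1))^k\le N\le D$ boxes. A box needs one copy of $G$, a circuit for $Z_Y$, and $2N$ further operations. This is $O(D)$ nodes. All the $U_{\bar\imath}$ are evaluated at the same point $\bar x$, so each is computed only once. Therefore
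$$L(f)=O\bigl((t+1)^kD^2\bigr)\le D^3-2.$$

*The chain.* The chain maintains the tables of all coordinates that have been defined and not yet used. Its input is $\bar u$, which is the table of $U_{\bar0}$. Each level $\bar\imath\ne\bar0$ contributes two steps.

The first step replaces the table of each $V_Y$ by the values of $V_Y$ on $Y$, and reorders the coordinates. By Fact 2.5, it is an invertible linear map with an integer matrix. The boxes partition $X_{\bar\imath}$, and the $V_Y$ use disjoint coordinates. So this step gives one separate block $v_{\bar a}=V_Y(\bar a)\in\mathbb Q^r$ for each $\bar a\in X_{\bar\imath}$, where $Y$ is the box containing $\bar a$.

The second step replaces these blocks by the table of $U_{\bar\imath}$ and leaves everything else unchanged. We claim that it is triangular. Order the boxes lexicographically by their corners, and list the points of $X_{\bar\imath}$ box by box.

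Let $\bar a\in Y$, and let $Y'$ be a box of the same level with corner $\bar o'$. Then $Z_{Y'}(\bar a)\ne0$ exactly when $a_j\ge o'_j$ for all $j$. This holds for $Y'=Y$. It also implies $o'_j\le o_j$ for all $j$, because $o_j$ is the last first point of an interval that is at most $a_j$. So only $Y$ and earlier boxes contribute at $\bar a$, and
$$U_{\bar\imath}(\bar a)=Z_Y(\bar a)\,G(v_{\bar a})+\sum_{Y'<Y}Z_{Y'}(\bar a)\,G(V_{Y'}(\bar a)).\tag{5}$$
The coefficient $Z_Y(\bar a)$ is a nonzero integer. By Fact 2.5, $V_{Y'}(\bar a)$ is an integer linear combination of the blocks $v_{\bar b}$ with $\bar b\in Y'$, all of which precede $v_{\bar a}$. Hence (5) is triangular. The output of the last step contains the table of $f$.

*The cost.* Every step has size $\mathrm{poly}(D)$ and uses integers of $\mathrm{poly}(D)$ bits. It remains to bound the formal degrees of the compositions. Define
$$\omega(\bar0)=1,\qquad\omega(\bar\imath)=\delta\bigl(\max_j2^{i_j}-1\bigr)\quad\text{for }\bar\imath\ne\bar0.$$
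If a level $\bar\imath\ne\bar0$ has a box of shape $\bar e$, then $\delta\,\omega(\bar e)\le\omega(\bar\imath)$. This is clear for $\bar e=\bar0$. Otherwise it follows from (3), applied to a coordinate where $e_j$ is largest.

Integer linear combinations preserve formal degree, and $G$ multiplies it by at most $\delta$. By induction, in any composition of consecutive steps, the entries belonging to $U_{\bar\imath}$ have formal degree at most $\omega(\bar\imath)\le\delta D\le D^2$. □

### 4.4 Proof of Theorem 2

Consider one of the given maps $G:\mathbb Q^r\to\mathbb Q^N$, with degree bound $\delta$. Put $\beta=\delta^{k+1}$. We may discard all but $\beta r$ outputs, since an annihilator of the remaining outputs is an annihilator of $G$. We may also assume that the size bound $S$ is large. Let $D=2^t$ be the least power of two that is at least $S^2$.

We first iterate $G$ until (2) holds. Let $G^{(1)}=G$. To obtain $G^{(j+1)}$, split the output of $G^{(j)}$ into $\beta^j$ blocks of length $r$ and apply $G$ to each block. Choose the least $j\ge1$ with $\delta^j\ge(t+1)^k$, and put $G'=G^{(j)}$ and $\delta'=\delta^j$. Then $G'$ has formal degree at most $\delta'$, and its number of outputs is
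$$\beta^jr=(\delta')^{k+1}r\ge(\delta'(t+1))^kr.$$
Since $\delta^{j-1}<(t+1)^k$, its size is $O(\beta^{j-1}S)=O((t+1)^{k(k+1)}S)$, which is at most $D$. Moreover, $G'$ is a $G$-chain of cost $\mathrm{poly}(D)$, with all $c_a=1$ and $\varphi_a=0$.

Apply Lemma 4.5 to $G'$ to get a $G'$-chain $\Phi$. Lemma 4.1, applied to its $D^k$ designated outputs, gives an annihilator of $\Phi$. Lemma 4.3 turns it into an annihilator of $G'$. A second application of Lemma 4.3 gives an annihilator of $G$. All three are $\mathrm{poly}(S)$-tests and are computed in time $\mathrm{poly}(S)$.

Do this for every $G_i$, and let $E$ be the product of the resulting tests. Corollary 3.3 finds a point $\bar z\in\{0,\dots,S^{O(1)}\}^N$ with $E(\bar z)\ne0$. The identities $E\circ G_i\equiv0$ and the inequality $E(\bar z)\ne0$ hold over $\mathbb Z$. Hence they hold over every field of characteristic zero. □

## 5 From Learning to Lower Bounds

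We now prove Theorem 1. We need maps whose images contain the coefficient vectors of all easy multilinear polynomials. Throughout, $\mathbb F$ is a field of characteristic zero, and the maps do not depend on it. A multiplication is *nonscalar* if neither factor is a constant.

**Lemma 5.1.** *For $m\le2^n$, one can construct in time $2^{O(n)}$ a map with $O((n+m)^2)$ inputs, $2^n$ outputs and formal degree at most $3n$, whose image over $\mathbb F$ contains the coefficient vector of every $n$-variate multilinear polynomial computable with $m$ nonscalar multiplications.*

*Proof.* Write each nonscalar product as $(\alpha+A)(\alpha'+A')$, where $\alpha,\alpha'$ are constants and $A,A'$ have no constant term. Replacing it by $AA'$ does not change the linear span of $1$, the variables and the products computed so far. The computation therefore has the form
$$g_j=A_jA'_j\quad(j=1,\dots,m),\qquad f=\alpha_0+A_0.$$
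Here $A_j,A'_j$ are linear forms in $x_1,\dots,x_n,g_1,\dots,g_{j-1}$, and $A_0$ is a linear form in the variables and all the $g_j$.

The inputs of the map are $\alpha_0$ and the coefficients of these forms. The map computes the coefficients of the multilinear monomials in $g_1,\dots,g_m$ and $f$, in this order. Other monomials never contribute to multilinear ones, so $2^{O(n)}$ operations suffice.

For a monomial of degree $e\ge1$, its coefficient has formal degree at most $3e-2$ in each $x_i$ and $g_j$, and at most $3e-1$ in each linear form. This follows by induction on $j$, because $(3e_1-1)+(3e_2-1)=3(e_1+e_2)-2$. □

The next lemma handles product gates of large fan-in.

**Lemma 5.2.** *If an $n$-variate polynomial $f$ of degree at most $n$ has a circuit over $\mathbb F$ with $s$ gates, then it can be computed with $O(n^3(n+s))$ nonscalar multiplications.*

*Proof.* We may assume that $f\ne0$ and remove the nodes that compute zero. Since $\mathbb F$ is infinite, we can translate the variables so that every node has a nonzero constant term. We then simulate the circuit modulo terms of degree greater than $n$.

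For each node $g$, compute $\log(g/g(\bar0))$ by the first $n$ terms of its power series. A product gate is a constant times the exponential of a sum of such logarithms. It can also be computed by a power series truncated at degree $n$. Each series takes at most $n$ nonscalar multiplications, so the total is at most $2n(n+s)$.

Extract the homogeneous components of degree at most $n$. This multiplies the count by at most $n^2$. Finally, add these components and undo the translation. □

For circuits of small depth there is a more economical map.

**Lemma 5.3.** *For $1\le s,\Delta\le2^n$, one can construct in time $2^{O(n)}$ a map with $O(n^2\Delta(n+s))$ inputs, $2^n$ outputs and formal degree $O(n^3\Delta)$, whose image over $\mathbb F$ contains the coefficient vector of every $n$-variate multilinear polynomial that has a circuit with at most $s$ wires and depth at most $\Delta$.*

*Proof.* Replacing gates by balanced binary trees gives a fan-in-two circuit with at most $s$ gates and depth at most $n\Delta$. Let $W$ be the least power of two that is at least $2(n+s)$. We simulate the circuit on an array $(a_1,\dots,a_W)$ of polynomials without constant terms. Initially the array is $(x_1,\dots,x_n,0,\dots,0)$.

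In a *linear stage*, each entry is replaced by a linear combination of itself and one other entry at a predetermined position. The coefficients are inputs of the map. A fixed sequence of $O(\log W)$ linear stages can realize $a_i\leftarrow a_{\pi(i)}$ for any function $\pi$, as follows:

- A Beneš permutation network [Ben64] moves each needed entry $a_j$ to the left end of its own interval of length $|\pi^{-1}(j)|$.
- Stages that copy over distances $1,2,4,\dots$ fill these intervals.
- A second Beneš network moves the copies to their destinations.

A *round* consists of these $O(n)$ stages followed by the stage
$$a_i\leftarrow\alpha_ia_{2i-1}+\beta_ia_{2i}+\gamma_ia_{2i-1}a_{2i}\qquad(i\le W/2),$$
whose coefficients are again inputs of the map.

Assign a position $i\le W/2$ to each variable and gate. This last stage can copy an entry. It can also compute a sum or product minus its constant term, since the constant terms of the children can be absorbed into $\alpha_i$ and $\beta_i$. So for suitable inputs, after $j$ rounds the position of each node of depth at most $j$ holds its polynomial minus its constant term. After $n\Delta$ rounds, take an affine combination of the entries, with further inputs as coefficients. The map outputs the multilinear coefficients of the result.

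There are $O(n^2\Delta)$ stages, each with $O(W)$ inputs. By induction, after $j$ stages the coefficient of a monomial of degree $e\ge1$ has formal degree at most $e(j+1)$. The bounds follow. □

*Proof of Theorem 1.* Put $c_1=3K+4$. Consider the following maps:

- the map of Lemma 5.1 with $m=\lfloor2^{n/2}/n^{c_1}\rfloor$;
- the map of Lemma 5.3 with $s=s_\Delta=\lfloor2^n/(n\Delta)^{c_1}\rfloor$, for each power of two $\Delta$ with $s_\Delta\ge1$.

For the first map, $\delta^Kr=O(n^K2^n/n^{2c_1})$. For the others, $\delta^Kr=O(n^{3K+3}\Delta^{K+1}s_\Delta)$. Both quantities are at most $2^n$ for large $n$. Theorem 2 therefore produces, in time $2^{O(n)}$, a vector outside all these images. Let $\hat P_n$ be the multilinear polynomial with this coefficient vector. Its coefficients are nonnegative integers less than $2^{Cn}$, for a constant $C$.

By Lemmas 5.1 and 5.2, $\hat P_n$ satisfies the first bound of the theorem. By Lemma 5.3, after rounding the depth up to a power of two, it satisfies the second. (The bound is trivial when $s_\Delta=0$.) By tree contraction [Bre74, MR85], a formula with $s$ wires has an equivalent circuit with $O(s)$ wires and depth $O(\log s)$. So the third bound follows from the second.

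It remains to make the coefficients $0$ or $1$. Put $\lambda=\lceil\log(Cn)\rceil$ and $n'=n-\lambda$. Expand the coefficients of $\hat P_{n'}$ in binary, so that $\hat P_{n'}=\sum_{j<2^\lambda}2^jR_j$, where each $R_j$ has $0/1$ coefficients. Let $j_0,\dots,j_{\lambda-1}$ be the binary digits of $j$, and define
$$P_n=\sum_{j<2^\lambda}z_0^{j_0}\cdots z_{\lambda-1}^{j_{\lambda-1}}\,R_j(x_1,\dots,x_{n'}).$$
This is an explicit multilinear polynomial in $n$ variables with $0/1$ coefficients. Substituting $z_i=2^{2^i}$ turns it into $\hat P_{n'}$, without increasing the number of gates, the number of wires or the depth. Since $2^{n'}=\Omega(2^n/n)$, all three bounds hold for $P_n$ with a suitable constant $c$. □

## 6 From Learning to Rigidity

For maps of constant degree, Theorem 2 loses only a constant factor. This gives Theorem 4.

*Proof of Theorem 4.* Put $\eta=3^{-K}/6$, $\rho=\lfloor\eta m\rfloor$, $\sigma=\lfloor\eta\sqrt m\rfloor$ and $\mu=\lceil\sqrt m\rceil$.

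A matrix of rank at most $\rho$ is the product of an $m\times\rho$ matrix and a $\rho\times m$ matrix. Now take a row of length $m$ with at most $\sigma$ nonzero entries, pad it with zeros, and arrange it as a $\mu\times\mu$ matrix. This matrix has rank at most $\sigma$, so it is the product of a $\mu\times\sigma$ matrix and a $\sigma\times\mu$ matrix.

Hence all matrices that are not $(\rho,\sigma)$-rigid lie in the image of a map of formal degree $2$ and size $\mathrm{poly}(m)$. It has $m^2$ outputs, and its number of inputs is
$$2m\rho+2m\mu\sigma\le6\eta m^2\le m^2/2^K.$$
Theorem 2 gives the matrix.

The tensors of rank at most $\lfloor\eta m^2\rfloor$ form the image of a map of formal degree $3$ and size $\mathrm{poly}(m)$. It has $m^3$ outputs and at most $3\eta m^3\le m^3/3^K$ inputs. Theorem 2 gives a tensor outside the closure of this image. □

## 7 Discussion & Open Questions

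For algebraic learners of general circuits, the exponent of the lower bound does not depend on the learner. The results can also be read as evidence that such learners are hard to design. By the proof of Theorem 2, one of them would give annihilators of polynomial size and degree for all efficiently given quadratic maps whose number of outputs is a large constant times their number of inputs.

Can the assumption that the learner is algebraic be removed? We use it to pass from one successful run to an identity that holds on a whole family. This step does not cover unrestricted root extraction, and [Vol15] shows that some proper learners must extract roots.

Does a learner for formulas or for depth-4 circuits suffice? Lemma 4.5 depends on reusing intermediate results, so it does not give small formulas.

Finally, can one obtain $2^n/\mathrm{poly}(n)$ wires with no restriction on the depth? It would suffice to replace the factor $\delta^K$ in Theorem 2 by $\mathrm{poly}(\log S)$ for maps of polynomial formal degree.
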